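# A Short Proof of the Exploitability Bound for Monte Carlo Continual Resolving

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Continual Resolving (MCCR) plays an imperfect information game by repeatedly solving the part of the game that is still ahead. Šustr, Kovařík and Lisý bounded its exploitability by $O(T^{-1/2})$. We give a short, self-contained proof of their bound. A telescoping sum shows that exploitability is at most the total counterfactual regret of all solver runs, and one second-moment estimate bounds this total. Read literally, the original statement is false. We make three corrections, show by examples that each is needed, and prove the corrected statement with the original numerical constants and a better dependence on the size of the game.

## 1 Introduction

An online player computes its strategy piece by piece during the match. Under imperfect information the pieces have to fit together, since the opponent can choose how to enter each of them. Continual resolving [11] coordinates the pieces through the gadget game of Burch, Johanson and Bowling [4].

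Šustr, Kovařík and Lisý [13] extended the method to all two-player zero-sum extensive-form games and used Outcome Sampling [10] as the solver. Their main result, Theorem 4.1, states that with probability at least $(1-p)^{N+1}$,

$$
\mathrm{expl}_i(\sigma)\le\Big(\sqrt{2/p}+1\Big)\,|\mathcal I_i|\,\frac{\Delta_{u,i}\sqrt{A_i}}{\delta}\left(\frac{2}{\sqrt{T_0}}+\frac{2N-1}{\sqrt{T_R}}\right).\tag{1}
$$

Here the pre-play takes $T_0$ iterations and each of at most $N$ resolvings takes $T_R$. The number $\delta$ is a fixed lower bound on the sampling probabilities, $\Delta_{u,i}$ is the payoff range, $|\mathcal I_i|$ counts information sets, and $A_i$ is the largest number of actions.

The proof in [13] follows the analysis of DeepStack [11]. It imports two resolving lemmas from that paper and a high-probability regret bound from [9]. It then bounds the error of the values passed to each gadget, transfers this bound between games, and carries both the value error and the exploitability through an induction. Related guarantees for other solvers appear in [2, 12]. The analysis of sampling alone was sharpened in [3, 6] and simplified in [5].

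We show that the value error need not be tracked. The opponent's regrets *outside* a subgame bound the loss from conceding the stored values. The regrets *inside* it bound how far those values are from being enforceable. Each regret is used once, so the basic theorem of counterfactual regret minimization (CFR) [14] extends unchanged to continual resolving. We bound the resulting sum in mean square and apply Markov's inequality once. No earlier resolving lemma or regret bound is assumed.

We do not prove (1) in its literal reading, which is false. Most importantly, [13] specifies that the gadget receives the *values of the average strategy*, while its proof works with the *average of the values*. Our theorem covers the latter, as well as counterfactual best-response values. Section 4.1 lists all the differences.

## 2 Background

We mostly keep the notation of [13].

### 2.1 Games and Counterfactual Values

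Let $G$ be a finite two-player zero-sum game with perfect recall. It has root $\emptyset$, terminal histories $\mathcal Z$, information partitions $\mathcal I_1,\mathcal I_2$, action sets $\mathcal A(\cdot)$ and utilities $u_1=-u_2$. We write $h\sqsubseteq z$ if $h$ is a prefix of $z$ or equal to it.

Under a profile $\sigma$, the reach probability $\pi^\sigma=\pi_1^\sigma\pi_2^\sigma\pi_c$ is a product of the contributions of the players and of chance. We write $\pi^\sigma_{-i}$ when the factor of player $i$ is omitted, and $\pi^\sigma(z|h)$ when only the actions from $h$ onward are counted.

Without loss of generality, Player 1 is the one who resolves. Strategies of Players 1 and 2 are denoted by $x$ and $y$. The *exploitability* of $x$ in a game $\Gamma$ is

$$
\mathrm{expl}_\Gamma(x):=\max_y u_2(x,y)-V_\Gamma,\qquad V_\Gamma:=\min_{x'}\max_y u_2(x',y).
$$

The *counterfactual value* of a history $h$ and the *counterfactual regret* at $I\in\mathcal I_i$ are

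$$
v_i^\sigma(h):=\sum_{z\sqsupseteq h}\pi^\sigma_{-i}(z)\,\pi_i^\sigma(z|h)\,u_i(z),\qquad
r^\sigma(I,a):=\sum_{h\in I}\big(v_i^\sigma(ha)-v_i^\sigma(h)\big).
$$

A *run* is any sequence of profiles $\sigma^1,\dots,\sigma^T$. Its average strategy $\bar\sigma=(\bar x,\bar y)$ is the usual reach-weighted one, for which $\pi_i^{\bar\sigma}=\frac1T\sum_t\pi_i^{\sigma^t}$. Writing $s^+:=\max\{s,0\}$, we define

$$
w_i(h):=\frac1T\sum_t v_i^{\sigma^t}(h),\qquad
R(I):=\max_a\Big(\frac1T\sum_t r^{\sigma^t}(I,a)\Big)^{+},\qquad
R:=\sum_{I\in\mathcal I_1\cup\mathcal I_2}R(I).
$$

We call $w_i$ the *averaged values* and $R$ the *total regret* of the run.

### 2.2 Monte Carlo CFR

Outcome Sampling (OS) [10] produces a run as follows. In iteration $t$, it draws one terminal history $z$ with probability $q_t(z)$. To do so, it mixes $\sigma^t$ at each information set with the uniform distribution, which gets weight $\epsilon\in(0,1]$.

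If $ha\sqsubseteq z$ and $h\in I\in\mathcal I_i$, the *sampled regret* of an action $a'$ is

$$
\tilde r^t(I,a'):=\frac{\pi_{-i}^{\sigma^t}(h)\,\pi^{\sigma^t}(z|ha)\,u_i(z)}{q_t(z)}\,\big(\mathbf 1[a'=a]-\sigma^t(I,a)\big).\tag{2}
$$

It is zero if $z$ does not pass through $I$. The next strategy $\sigma^{t+1}(I)$ is proportional to the positive part of $Q^t(I):=\tilde r^1(I)+\dots+\tilde r^t(I)$, and is uniform if that part vanishes. In particular, $\sigma^1$ is uniform.

## 3 Continual Resolving

This section is deterministic and applies to any solver that produces a run.

### 3.1 Subgames and the Upper Frontier

A player's *observation history* at $h$ lists the player's information sets and actions on the way to $h$, including the information set of $h$ if the player acts there. *Public states* partition the non-terminal histories, form a tree, and never separate two histories at which some player has the same observation history. The *subgame* $G(S)$ consists of a public state $S$ and all its descendants. Every information set lies either inside $G(S)$ or outside it.

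The *upper frontier* $\hat S$ consists of the histories of $S$ that have no proper prefix in $S$. As in the construction of [13], it is partitioned into *entry sets* $J$. Each entry set is the upper frontier of a class of histories that share Player 2's observation history. Thus $\pi_2^y$ has a common value $\pi_2^y(J)$ on $J$. We extend $v_2$, $w_2$ and $\pi_{-2}$ to $J$ by summation.

Two histories of $G(S)$ with the same observation history of Player 2 descend from the same entry set. Indeed, the observation histories of their ancestors in $\hat S$ agree outside $G(S)$, so they could differ only if Player 2 acted at one of these ancestors. In that case its information set is an entry set, and both paths pass through it.

### 3.2 Resolving Gadget Game

Suppose we are given a run, a public state $S$, and a number $\tilde v(J)$ for each entry set. In the gadget $\widetilde G(S)$, chance first selects $h\in\hat S$ with weight $\pi_{-2}^{\bar x}(h)$. Player 2 learns the entry set $J\ni h$ and has two options. *Following* continues the game from $h$. *Terminating* ends it with payoff $u_2=\tilde v(J)/\pi_{-2}^{\bar x}(J)$, where $0/0:=0$.

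In [13], the initial weights are divided by their sum and the utilities are multiplied by it. We cancel these two operations and normalize the weights only when sampling. The products $\pi_c(z)u_i(z)$ stay the same, and hence so do all values, regrets and iterates.

By Section 3.1, the gadget has perfect recall, and deeper public states keep their entry sets. The construction can therefore be repeated inside it.

Let $b_x(J):=\max_y v_2^{x,y}(J)$ be the *counterfactual best-response value*. Player 2 optimizes separately below each entry set. So for every $x$ that agrees with $\bar x$ on the way to $S$, a best response in the gadget earns

$$
\Phi_S(x)=\sum_J\max\{\tilde v(J),\,b_x(J)\}.\tag{3}
$$

**Definition 3.1 (Admissible values).** The values $\tilde v$ are *admissible* if each $\tilde v(J)$ lies in the closed interval with endpoints $w_2(J)$ and $b_{\bar x}(J)$.

Both endpoints are standard choices and already appear in [4].

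### 3.3 The Resolved Strategy

Continual resolving begins with a run in $G_0:=G$. During the match it resolves at public states $S_1,S_2,\dots$, whose subgames are nested. At $S_n$, it builds the gadget $G_n:=\widetilde G(S_n)$ from run $n-1$ and performs run $n$ in it. As in the proof in [13], the *computed strategy* $x$ follows, at each information set, the average strategy of the last run that contains that set.

**Theorem 3.2 (Continual resolving bound).** *If all gadgets use admissible values and $R^{(n)}$ is the total regret of run $n$, then*

$$
\mathrm{expl}_G(x)\le\sum_{n\ge0}R^{(n)}.
$$

## 4 Monte Carlo Continual Resolving

MCCR performs each run by a fresh call to OS. We fix the following constants:

- $N\ge1$ bounds the number of resolvings in a match.
- $\Delta$ bounds $|u_2(z)|$ in $G$.
- $K$ bounds the number of information sets, of both players together, in each solved game.
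- $\delta>0$ satisfies $q_t(z)\ge\delta\,\pi_c(z)$ in every run.

Since $\pi_c(z)\le1$, the $\delta$ of (1) qualifies. The states $S_n$ may depend on the earlier runs and on the course of the match.

**Theorem 4.1 (MCCR bound).** *With admissible values, the strategy $x$ computed by MCCR satisfies*

$$
\big(\mathbf E\,[\mathrm{expl}_G(x)^2]\big)^{1/2}\le 2\sqrt K\,\frac{\Delta}{\delta}\left(\frac{\sqrt2}{\sqrt{T_0}}+\frac{N}{\sqrt{T_R}}\right).\tag{4}
$$

*Consequently, for every $p\in(0,1]$, with probability at least $(1-p)^2\ge(1-p)^{N+1}$,*

$$
\mathrm{expl}_G(x)\le\Big(\sqrt{2/p}+1\Big)\sqrt K\,\frac{\Delta}{\delta}\left(\frac{2}{\sqrt{T_0}}+\frac{2N-1}{\sqrt{T_R}}\right).\tag{5}
$$

Appendix A proves both theorems.

### 4.1 Comparison with the Original Statement

**Values.** Appendix B of [13] specifies $\tilde v=v_2^{\bar\sigma}$. The proof of its Lemma A.2 reasons about $w_2$ and then identifies the two. With $\tilde v=v_2^{\bar\sigma}$, MCCR can converge to the *worst* strategy of the game (Example B.1). Theorem 4.1 covers $w_2$, and also the values $b_{\bar x}$ that [13, Section 3.4] sets out to estimate.

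**Size of the game.** The proof in [13] uses the same $|\mathcal I_i|$ and $A_i$ for both players and for every solved game. With this meaning,

$$
K\le2|\mathcal I_i|\le|\mathcal I_i|^2A_i,
$$

so the factor $\sqrt K$ in (5) is at most the factor $|\mathcal I_i|\sqrt{A_i}$ in (1). If these symbols refer to the resolving player only, the same holds whenever $K\le|\mathcal I_1|^2A_1$. With averaged values, no bound of the form (1) can ignore the opponent's size in all games (Example B.2).

One can always take $K=K^*:=|\mathcal I_1|+\max\{A_2,2\}\,|\mathcal I_2|+1$. This is because an entry set is determined by the last item of its observation history, if there is one. That item is either an action taken outside the subgame or an information set inside it.

**Payoffs.** We may take $\Delta=\Delta_{u,i}$ whenever zero lies between the smallest and the largest payoff. This holds in the domains of [13], and can always be arranged by subtracting a constant before solving. Without it, (1) fails (Example B.3).

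With these three points settled, (5) implies (1).

## 5 Conclusion

Continual resolving obeys the same inequality as CFR: exploitability is at most total counterfactual regret. The MCCR bound then reduces to a second-moment estimate for a single run. As in [13], we assumed that the values passed to the gadgets are computed exactly and that each run starts afresh. The practical modifications proposed there remain outside the analysis.

## Appendix A: The Proof of Theorem 4.1

We need one lemma about sampling and one about resolving. Throughout, $\Gamma$ is either $G$ or a gadget.

### A.1 Monte Carlo CFR

The first lemma uses the regret matching potential of [1, 7] and splits regret into a sampled part and a martingale, as in [5, 6, 10]. Let $L$ be the sum of $\pi_c(z)$ over the terminal histories of $\Gamma$, leaving out those created by the terminating action.

**Lemma A.1 (Total regret of OS).** *Suppose that $\Gamma$ has at most $K$ information sets, $|u_2|\le\Delta$, and $q_t\ge\delta\pi_c$. After $T$ iterations of OS,*

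$$
\mathbf E\,[R^2]\le\frac{8KL\Delta^2}{\delta T}.
$$

*Moreover, $L\le1/\delta$ in $G$ and $L\le1/(2\delta)$ in a gadget.*

*Proof.* Fix $I\in\mathcal I_i$. View $r^t:=r^{\sigma^t}(I,\cdot)$, $\tilde r^t$ and $Q^t$ as vectors indexed by $\mathcal A(I)$, with the Euclidean norm. Let $\mathbf E_t$ denote expectation given the first $t-1$ samples. By (2), $\mathbf E_t\tilde r^t=r^t$, and $\tilde r^t$ is orthogonal to $\sigma^t(I)$, hence to $(Q^{t-1})^+$. Therefore

$$
\|(Q^t)^+\|^2\le\|(Q^{t-1})^++\tilde r^t\|^2=\|(Q^{t-1})^+\|^2+\|\tilde r^t\|^2 .
$$

We also have

$$
T\,R(I)\le\|(Q^T)^+\|+\Big\|\sum_t(r^t-\tilde r^t)\Big\|.
$$

Both terms on the right have second moment at most $\sum_t\mathbf E\|\tilde r^t\|^2$. For the first, this follows from the previous display. For the second, it follows from the orthogonality of martingale differences. Thus $\mathbf E[R(I)^2]\le4T^{-2}\sum_t\mathbf E\|\tilde r^t\|^2$.

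The weight $\omega(z):=\pi_{-i}^{\sigma^t}(h)\pi^{\sigma^t}(z|ha)$ in (2) satisfies $\omega(z)\le\pi_c(z)\le q_t(z)/\delta$ and $\sum_{z\sqsupseteq ha}\omega(z)\le\pi_c(h)$. So $\sum_{z\sqsupseteq ha}\omega(z)^2/q_t(z)\le\pi_c(h)/\delta$, and

$$
\mathbf E_t\|\tilde r^t\|^2
\le\frac{\Delta^2}{\delta}\sum_{h\in I}\pi_c(h)\sum_{a,a'}\big|\mathbf 1[a'=a]-\sigma^t(I,a)\big|
=\frac{2\Delta^2}{\delta}\sum_{h\in I}\pi_c(h)\big(|\mathcal A(h)|-1\big).
$$

The Cauchy–Schwarz inequality now gives

$$
\mathbf E[R^2]\le K\sum_I\mathbf E[R(I)^2]\le\frac{8K\Delta^2}{\delta T}\sum_{h}\pi_c(h)\big(|\mathcal A(h)|-1\big),
$$

where $h$ ranges over the histories at which a player acts.

Each summand is the increase in total $\pi_c$-weight when $h$ is replaced by its children. The chance moves of $G$ preserve this weight. The sum therefore equals the weight of all leaves minus the initial weight. In $G$, this is $L-1$. In a gadget it is $L$, because the terminating leaves carry exactly the initial weight.

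Finally, $\delta L$ is at most the probability that the first sample is one of the leaves counted by $L$. This probability is $1$ in $G$ and $1/2$ in a gadget. ∎

### A.2 Resolving

The second lemma cuts the regret decomposition of [14] at the upper frontier. Measuring a resolved strategy by a sum of positive parts over entry sets goes back to [11].

**Lemma A.2 (Each regret is used once).** *Take a run in $\Gamma$ with total regret $R$. Let $\mathcal F$ be a possibly empty family of public states with disjoint subgames in $\Gamma$, and build their gadgets from this run with admissible values. If $x$ agrees with $\bar x$ outside these subgames, then*

$$
\mathrm{expl}_\Gamma(x)\le R+\sum_{S\in\mathcal F}\mathrm{expl}_{\widetilde G(S)}(x).
$$

*Proof.* Let $U$ be a set of non-terminal histories that splits no information set of player $i$. Write $R_i(U)$ for the sum of $R(I)$ over that player's information sets in $U$. Every strategy $\tau$ of player $i$ satisfies

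$$
\sum_{h\in U}\Big(\sum_a\pi_i^\tau(ha)\,w_i(ha)-\pi_i^\tau(h)\,w_i(h)\Big)\le R_i(U).\tag{6}
$$

Indeed, the term of $h$ vanishes unless $i$ acts at $h$. By perfect recall, the terms of an information set $I$ add up to $\pi_i^\tau(I)\sum_a\tau(I,a)\frac1T\sum_t r^{\sigma^t}(I,a)\le R(I)$.

The left side of (6) telescopes, and at a leaf we have $w_i(z)=\pi_{-i}^{\bar\sigma}(z)u_i(z)$. We apply this three times. Below, $J$ ranges over the entry sets of all $S\in\mathcal F$.

*The whole game.* Take $i=1$ and the set $U_*$ of all non-terminal histories. Then $u_1(\tau,\bar y)-w_1(\emptyset)\le R_1(U_*)$. Since $w_1(\emptyset)=-w_2(\emptyset)$, choosing a minimax strategy $\tau$ gives

$$
w_2(\emptyset)\le V_\Gamma+R_1(U_*).\tag{7}
$$

*Inside the subgames.* Take $i=2$ and the set $U_J$ of non-terminal histories in or below $J$. Let $\tau$ play to reach $J$ and then best-respond to $\bar x$. This gives

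$$
\big(b_{\bar x}(J)-w_2(J)\big)^+\le R_2(U_J).\tag{8}
$$

*Outside the subgames.* Take $i=2$, any strategy $y$, and the set $U_0$ of non-terminal histories outside the subgames. Then

$$
\sum_{z\text{ outside}}\pi_2^y(z)\,w_2(z)+\sum_J\pi_2^y(J)\,w_2(J)\le w_2(\emptyset)+R_2(U_0).
$$

Replacing each $w_2(J)$ by $v_2^{x,y}(J)$ turns the left side into $u_2(x,y)$. Since $v_2^{x,y}(J)\le b_x(J)$ and $0\le\pi_2^y(J)\le1$, we obtain from (7) that

$$
\mathrm{expl}_\Gamma(x)\le R_1(U_*)+R_2(U_0)+\sum_J\big(b_x(J)-w_2(J)\big)^+.\tag{9}
$$

To finish, note that at each $J$,

$$
(b_x-w_2)^+\le(b_{\bar x}-w_2)^++\max\{\tilde v,b_x\}-\max\{\tilde v,b_{\bar x}\}.
$$

If $w_2\le\tilde v\le b_{\bar x}$, the right side equals $\max\{\tilde v,b_x\}-w_2$. If $b_{\bar x}\le\tilde v\le w_2$, it equals $(b_x-\tilde v)^+$. The inequality holds in both cases.

By (8) and (3), the last sum in (9) is therefore at most

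$$
\sum_JR_2(U_J)+\sum_{S\in\mathcal F}\big(\Phi_S(x)-\Phi_S(\bar x)\big).
$$

Since $\Phi_S(\bar x)\ge V_{\widetilde G(S)}$, each difference is at most $\mathrm{expl}_{\widetilde G(S)}(x)$. The regret terms add up to $R_1(U_*)+R_2(U_0)+\sum_JR_2(U_J)=R$. ∎

*Proof of Theorem 3.2.* Lemma A.2 with $\mathcal F=\{S_{n+1}\}$ gives $\mathrm{expl}_{G_n}(x)\le R^{(n)}+\mathrm{expl}_{G_{n+1}}(x)$. For the last run, take $\mathcal F$ empty. Add these inequalities. ∎

### A.3 Monte Carlo Continual Resolving

*Proof of Theorem 4.1.* Both $|w_2(J)|$ and $|b_{\bar x}(J)|$ are at most $\Delta\,\pi_{-2}^{\bar x}(J)$. Hence the payoffs of every gadget are bounded by $\Delta$. Apply Lemma A.1 to each run, conditionally on everything that precedes it. Setting $R^{(n)}:=0$ if run $n$ does not take place, we get

$$
\mathbf E\big[(R^{(0)})^2\big]\le\frac{8K\Delta^2}{\delta^2T_0},\qquad
\mathbf E\big[(R^{(n)})^2\big]\le\frac{4K\Delta^2}{\delta^2T_R}\quad(1\le n\le N).
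$$

Theorem 3.2 and the triangle inequality in $L^2$ give (4).

Since $\sqrt2\le2$ and $N\le2N-1$, the right side of (5) is at least $(\sqrt{2/p}+1)/2$ times that of (4). By Markov's inequality applied to $\mathrm{expl}_G(x)^2$, the bound (5) fails with probability at most

$$
\frac{4p}{(\sqrt2+\sqrt p)^2}\le\frac{2p}{1+p}\le1-(1-p)^2 .\qquad∎
$$

**Remark A.3 (Resolving on every branch).** One can also assemble a strategy by running MCCR along all branches of the public tree. Lemma A.2 again bounds its exploitability by the total regret of all runs.

The gadgets used for an $n$-th resolving have disjoint subgames, so together they have at most $K^*$ information sets. The number $L$ of each is at most the $\pi_c$-weight of its leaves in $G$, and these weights sum to at most $1/\delta$. By Lemma A.1 and Cauchy–Schwarz, their combined regret has $L^2$-norm at most $\sqrt{8K^*}\,\Delta/(\delta\sqrt{T_R})$. Theorem 4.1 thus holds for this strategy as well, with $K=2K^*$.

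## Appendix B: The Counterexamples

These examples justify the corrections of Section 4.1 and are not used in the proof. In each of them, Player 1 has a single information set, at which MCCR resolves, with actions $a\in\{0,1\}$. Hence $N=|\mathcal I_1|=1$ and $A_1=2$. We write $\bar s$ and $s$ for the probability of $a=1$ after the pre-play and after the resolving.

In a fixed game, Lemmas A.1 and A.2 (with $\mathcal F$ empty) show that the exploitability of $s$ *in the gadget* tends to zero in probability as $T_R\to\infty$, uniformly in $T_0$. This requires only bounded payoffs, not admissible values.

### B.1 Values of the Average Strategy

Values at information sets that their owner avoids are known to need care [4, 8]. Here they defeat the algorithm.

**Example B.1 (Convergence to the worst strategy).** Player 2 secretly picks $\alpha$ or $\beta$, and then Player 1 picks $a$. After $\alpha$, the game ends with $u_2=1+a$. After $\beta$, Player 2 picks $e\in\{0,1\}$ and receives $u_2=-1-2a-4e$. Since $\alpha$ is always better for Player 2, we have $\mathrm{expl}_G(s)=s$.

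All payoffs after $\alpha$ are positive and all payoffs after $\beta$ are negative. By (2), the sampled regret of $\beta$ is never positive. That of $\alpha$ is never negative, and it is positive in the first iteration. So only the uniform first iterate plays $\beta$, and the average strategy picks $e$ uniformly for every $T_0$.

The choice $\tilde v=v_2^{\bar\sigma}$ thus gives $\tilde v(\alpha)=1+\bar s$ and $\tilde v(\beta)=-3-2\bar s$. On the other hand, $b_s(\alpha)=1+s$ and $b_s(\beta)=-1-2s\ge\tilde v(\beta)$. By (3),

$$
\Phi(s)=\max\{s,\bar s\}-2s,
$$

so the exploitability in the gadget is at least $\Phi(s)-\Phi(1)\ge1-s$. Hence $\mathrm{expl}_G(s)\to1$ in probability as $T_0,T_R\to\infty$. All sampling probabilities are at least $\epsilon^3/16$, so the right side of (1) tends to zero.

### B.2 The Size of the Opponent

**Example B.2 (The factor $\sqrt K$ is needed).** Take $\epsilon=1$ and $\tilde v=w_2$. Let $k$ be large, $\gamma:=40/k$ and $\theta\in\{0,1\}^k$.

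Player 2 secretly picks one of $\alpha,\beta_1,\dots,\beta_k$, and then Player 1 picks $a$. After $\alpha$, the payoff is $u_2=1+a$. After $\beta_j$, Player 2 picks $e\in\{0,1\}$ without seeing $a$. Chance then draws $\xi\in\{0,1\}$ with mean $\frac12+\gamma\,\mathbf 1[e\ne\theta_j]$, and $u_2=-\xi-10a/k$. Again $\mathrm{expl}_G(s)=s$.

Let $f_j$ be the probability of $e\neq\theta_j$ after $\beta_j$, averaged uniformly over the pre-play iterates. Then

$$
w_2(\beta_j)=-\tfrac12-\gamma f_j-10\bar s/k,\qquad b_s(\beta_j)=-\tfrac12-10s/k .
$$

If $f_j\ge\frac14$, the term of $\beta_j$ in (3) has slope $-10/k$ on all of $[0,1]$. The terms of the other $\beta_j$ are non-increasing, and that of $\alpha$ has slope at most $1$. Let $\mathcal E$ be the event that $f_j\ge\frac14$ for at least $k/5$ indices. On $\mathcal E$, the slope of $\Phi$ is at most $-1$, so the exploitability in the gadget is at least $1-s$.

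Let $T_0:=\lfloor\eta k^3\rfloor$ for a small constant $\eta>0$, and draw $\theta$ uniformly. Given $\theta$, the samples are independent. The iterates depend on $\theta$ only through the samples, because the chance probabilities cancel in (2). Flipping $\theta_j$ changes the law of one sample by $O(\gamma^2/k)$ in Kullback–Leibler divergence. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, it changes the law of the whole run by $O(\sqrt\eta)$ in total variation. Hence $\mathbf E f_j\ge\frac12-O(\sqrt\eta)$.

Outside $\mathcal E$, the mean of the $f_j$ is at most $\frac15+\frac45\cdot\frac14=\frac25$. It follows that $\Pr(\mathcal E)\ge\frac16-O(\sqrt\eta)>\frac17$, and the same holds for some fixed $\theta$. For this $\theta$ and large enough $T_R\ge T_0$, we have $\mathrm{expl}_G(s)>\frac12$ with probability above $\frac18$.

Here $\delta=\Theta(1/k)$ and $\Delta_{u,1}=O(1)$. With Player 1's own parameters and $p=1/20$, inequality (1) would promise exploitability $O(k^{-1/2})$ with probability above $0.9$, a contradiction. Since $K=\Theta(k)$, the bound (5) is tight on this family up to a constant factor.

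### B.3 Shifted Payoffs

**Example B.3 (The payoff range is not enough).** Take $\epsilon=1$. Let Player 1's move be the whole game, with $u_2=1+\eta a$. Then $\Delta_{u,1}=\eta$ and $\mathrm{expl}_G(s)=\eta s$. For suitable fixed $T_0$ and $T_R$, inequality (1) would give $s\le\frac13$ with probability above $0.9$, for every $\eta>0$.

At $\eta=0$ the two actions are symmetric. So with probability at least $\frac14$, the first sample in the gadget follows and the run ends with $s\ge\frac12$.

On each such sample sequence, both information sets have $(Q^1)^+\ne0$. This persists, because $\langle(Q^{t-1})^+,Q^t\rangle=\|(Q^{t-1})^+\|^2$. The iterates are therefore continuous functions of the gadget's payoffs, all of which lie in $[1,1+\eta]$. There are finitely many sample sequences, and their law does not depend on $\eta$. Hence for small $\eta>0$, we have $s>\frac13$ with probability at least $\frac14$, a contradiction.
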